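# Minimax Detection and Localization of Changes in Conditional Mean Embeddings on Every Separable Metric Measure Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a change in the law of a response given a covariate must be before it can be detected, and how accurately it can be located. Observations are independent, and the change is away from the ends of the sample. The covariate law is constant in time and within a constant factor of a known measure on a separable semi-metric space. The conditional mean embeddings are Lipschitz, and the embedded responses have bounded conditional second moments.

Let $w(p)$ be the largest error left by $p$ principal components of a 1-Lipschitz map from the covariate space to the unit ball of a Hilbert space. We prove that the squared detection boundary is of order $\min_p\{w(p)+\sqrt p/n\}$. We also determine the minimax localization error, up to constant factors in the error and in the size of the change. No constant depends on the covariate space, and there are no logarithmic factors. The upper bounds hold for every response kernel satisfying the assumptions, while the lower bounds use Hilbert-valued responses. For bounded responses, the same detection boundary holds whenever its square is at least $n^{-1/2+\varepsilon}$, for fixed $\varepsilon>0$.

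## 1 Introduction

Nie and Nicolae [1] study a sequence of pairs $(x_t,y_t)$ in which the law of $y_t$ given $x_t$ changes at an unknown time. Covariates may lie in a semi-metric space and responses enter only through a kernel, so either can be a curve, a matrix or a distribution. Their method compares Nadaraya–Watson estimates from the two sides of each candidate time. Under small-ball conditions, they identify the limit of this statistic.

That analysis leaves open which changes can be detected from $n$ observations, and how far the estimated change point must be from the true one. Both answers depend on the geometry of the covariates. On a Euclidean cube the relevant quantity is the dimension. On a general space it is not clear what should take its place.

We show that one sequence $w(p)$, which we call the width, answers both questions. Write $\kappa$ for the size of the change and $p(\kappa)$ for the first $p$ with $w(p)\le\kappa^2$. Under the assumptions of Section 2, and in the worst case over response spaces,

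$$
\text{detection requires } n\approx\frac{\sqrt{p(\kappa)}}{\kappa^2},
\qquad
\text{and the localization error is }\approx\min\Big\{n,\ \frac1{\kappa^2}+\frac{p(\kappa)}{n\kappa^4}\Big\}.
$$

Here $\approx$ allows constant factors, including in the argument of $p(\cdot)$. No doubling, entropy, small-ball or product structure is assumed.

The main difficulty is the lower bound. The classical argument places random signs on disjoint bumps, but the width measures vector-valued maps and supplies no such bumps. Spreading the signal over many response coordinates with independent noise gives the statistician many replicates, which weakens the bound. We instead build a noise whose covariance depends on the covariate. It hides the relative sign of the signal in all but a fraction $O(1/p)$ of the pairs of observations.

## 2 Problem Statement

Let $(\mathcal X,d)$ be a separable semi-metric space with a known Borel probability measure $\mu$. Let $k_Y$ be a measurable kernel on $\mathcal Y$ with separable reproducing kernel Hilbert space $\mathcal H$. We observe independent pairs $(x_t,y_t)$, $t=1,\dots,n$, with $x_t\sim F_X$. The conditional law of $y_t$ is $F^0_{Y|X}$ for $t\le\tau^*$ and $F^1_{Y|X}$ for $t>\tau^*$.

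Under the null, $\tau^*=n$. Under the alternative, $n_0\le\tau^*\le n_1$, where $n_j=\lceil n\rho_j\rceil$ and $0<\rho_0<\rho_1<1$ are known. As in [1], define the conditional mean embeddings [2] and the squared size of the change by

$$
f_j(x)=\int k_Y(y,\cdot)\,F^j_{Y|X=x}(dy),\qquad
\Delta=\mathbb E_{X\sim F_X}\|f_0(X)-f_1(X)\|^2 .
$$

**Assumption 1.** *The unknown law $F_X$ satisfies $\Lambda^{-1}\le dF_X/d\mu\le\Lambda$ for a known $\Lambda\ge1$.*

**Assumption 2.** *For $j=0,1$ and all $x,x'$, $\|f_j(x)-f_j(x')\|\le d(x,x')$.*

**Assumption 3.** *Under both conditional laws, $\mathbb E[k_Y(Y,Y)\mid X=x]\le1$ for all $x$.*

Hölder continuity with constant $L$ and exponent $b\le1$ is covered by replacing $d$ with $Ld^{\,b}$.

The map $y\mapsto k_Y(y,\cdot)$ turns any such problem into one with $\mathcal Y=\ell^2$ and the linear kernel. That case is therefore the hardest, and we define the minimax quantities for it. Fix $\alpha\in(0,1/4]$.

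- The *detection boundary* $\kappa_n^*$ is the infimum of those $\kappa$ for which some test errs with probability at most $\alpha$ under every null and under every alternative with $\Delta\ge\kappa^2$.
- The *localization error* $r_n^*(\kappa)$ is the infimum of those $r$ for which some estimator satisfies $\mathbb P(|\hat\tau-\tau^*|>r)\le\alpha$ under every alternative with $\Delta\ge\kappa^2$.

## 3 Related Work

**Testing and change points.** Optimal detection and localization are understood for scalar means [3] and, up to logarithms, for sup-norm changes in Euclidean densities [4]. The testing rate $n^{-2b/(4b+q)}$ for $b$-smooth functions in dimension $q$ is classical [5]. Gerber and Polyanskiy [6] found the trade-off between training and test sample sizes in likelihood-free testing, for several specific classes. Our term $p(\kappa)/(n\kappa^4)$ has the same form. Conditional two-sample tests are studied in [7, 8].

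**General covariate spaces.** Functional regression is usually analysed through small-ball probabilities [9]. Mas [10] proves pointwise lower bounds in those terms. Meister [11] obtains estimation rates under entropy conditions, with a least favourable design for the integrated risk. The learning of Lipschitz operators under Gaussian and product measures is studied in [12, 13], and Liu [14] obtains sharp rates under product measures. These works concern estimation under structural conditions on the design. We know of no published characterization of conditional change detection or localization that holds for every reference measure.

## 4 Methodology

This section defines the width and builds a procedure from it.

### 4.1 The Width of a Covariate Space

Let $\mathcal F$ be the set of 1-Lipschitz maps from $\mathcal X$ to the unit ball of $\ell^2$. For $f\in\mathcal F$, let $\lambda_1(f)\ge\lambda_2(f)\ge\cdots$ be the eigenvalues of $\int f\otimes f\,d\mu$. For integers $p\ge1$, define

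$$
w(p)=\sup_{f\in\mathcal F}\sum_{j>p}\lambda_j(f)
=\sup_{f\in\mathcal F}\ \inf_{\dim V\le p}\int\operatorname{dist}(f(x),V)^2\,\mu(dx),
\tag{1}
$$

where $V$ ranges over linear subspaces of $\ell^2$. Set

$$
p(\kappa)=\min\{p\ge1:w(p)\le\kappa^2\}.
$$

By separability, finitely many small balls carry almost all of $\mu$. Hence $w(p)\to0$, and $p(\kappa)$ is finite. When $\mathcal X$ is finite, (1) is a semidefinite program in the Gram matrix of $f$.

The subspace in (1) depends on $f$. Nevertheless, Lemma C.1 provides one orthonormal system $\varphi_1,\dots,\varphi_N$ in $L^2(\mu)$, with $N\le2p$, whose projection $\Pi$ satisfies

$$
\|f-\Pi f\|^2_{L^2(\mu)}\le2w(p)\qquad\text{for all } f\in\mathcal F.
\tag{2}
$$

Here $\Pi$ acts on each coordinate of $f$.

### 4.2 The Procedure

Define $Z_t=(\varphi_a(x_t)\,k_Y(y_t,\cdot))_{a\le N}\in\mathcal H^N$. Algorithm 1 needs only the inner products

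$$
\langle Z_i,Z_j\rangle=k_Y(y_i,y_j)\sum_{a\le N}\varphi_a(x_i)\varphi_a(x_j).
$$

**Algorithm 1** Width-based change point analysis.

> **input:** observations, level $\alpha$, parameters $n_0,n_1,\Lambda,p$.
>
> **output:** an estimate $\hat\tau$, equal to $n$ if no change is declared.
>
> **pre-compute:**
> 1. Set $n'=\lfloor\min(n_0,n-n_1)/2\rfloor$.
> 2. Let $\bar Z_1,\bar Z_2$ be the averages of $Z_t$ over the first two stretches of length $n'$, and $\bar Z_3,\bar Z_4$ those over the last two.
> 3. Set $\hat\theta=\bar Z_4-\bar Z_1$ and $S_t=\langle\hat\theta,\ Z_t-(\bar Z_2+\bar Z_3)/2\rangle$.
>
> **detection:** declare a change if $T=\langle\hat\theta,\bar Z_3-\bar Z_2\rangle>\Lambda\sqrt{8p/\alpha}\,/n'$.
>
> **localization:** if a change is declared, return $\hat\tau\in\arg\min_{n_0\le t\le n_1}\sum_{i=n_0+1}^tS_i$.

## 5 Theory

In this section, $c$ and $C$ are positive constants that depend only on $\alpha,\Lambda,\rho_0,\rho_1$. In particular, they do not depend on $(\mathcal X,d,\mu)$. Define

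$$
\psi_n=\min_{p\ge1}\Big\{w(p)+\frac{\sqrt p}{n}\Big\},
\qquad
R_n(\kappa)=\min\Big\{n,\ \frac1{\kappa^2}+\frac{p(\kappa)}{n\kappa^4}\Big\}.
$$

**Theorem 5.1** (Detection boundary)**.** *Under Assumptions 1–3, for every $(\mathcal X,d,\mu)$ and every $n\ge C$,*

$$
c\,\psi_n\le(\kappa_n^*)^2\le C\,\psi_n .
$$

**Theorem 5.2** (Localization error)**.** *Under Assumptions 1–3, for every $(\mathcal X,d,\mu)$, every $n\ge C$ and every $0<\kappa\le c$,*

$$
c\,R_n(C\kappa)\le r_n^*(\kappa)\le C\,R_n(c\kappa).
$$

**Theorem 5.3** (Bounded responses)**.** *Fix $\varepsilon>0$, allow $c,C$ to depend on it, and replace Assumption 3 by $\|Y\|\le1$. The upper bounds above are unchanged. The lower bound of Theorem 5.1 holds whenever $\psi_n\ge n^{-1/2+\varepsilon}$. The lower bound of Theorem 5.2 holds whenever $p(C\kappa)\ge n^{1+\varepsilon}$.*

*Proof.* See Section C.1. □

**Remark 5.1.** The term $\kappa^{-2}$ is present even when both conditional laws are known. The term $p(\kappa)/(n\kappa^4)$ is the cost of not knowing them. It is negligible when $n\kappa^2$ exceeds $p(\kappa)$, and it reaches $n$ when $n\kappa^2$ falls to $\sqrt{p(\kappa)}$.

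**Remark 5.2.** If $w(p)\gtrsim p^{-\gamma}$ for some $\gamma<1/2$, the detection condition in Theorem 5.3 holds for some $\varepsilon$ and all large $n$. This includes every space whose width decays more slowly than all powers of $p$.

The theorems follow from two propositions.

**Proposition 1** (Guarantee for Algorithm 1)**.** *Suppose Assumptions 1–3 hold, for any $\mathcal Y$ and $k_Y$, and let $n\ge C$.*

*(1) Under the null, a change is declared with probability at most $\alpha$.*

*(2) Under the alternative, suppose $\Delta\ge32\Lambda w(p)$ and $n\Delta\ge C\sqrt p$. With probability at least $1-\alpha$, a change is declared and*

$$
|\hat\tau-\tau^*|\le C\Big(\frac1\Delta+\frac p{n\Delta^2}\Big).
$$

*Proof.* See Section C.2. □

For the converse, take $F_X=\mu$ and $\mathcal Y=\ell^2$. Call a prior on $(F^0_{Y|X},F^1_{Y|X})$ *$\kappa$-admissible* if it is supported on pairs that satisfy Assumptions 2–3 and have $\Delta\ge\kappa^2$. Write $\bar P_\tau$ for the law of the data with $\tau^*=\tau$, averaged over the prior. Thus $\bar P_n$ is a mixture of null laws.

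**Proposition 2** (Indistinguishable change points)**.**

*(1) There is an absolute constant $C_0$ with the following property. If $C_0\kappa\le1$ and $p:=p(C_0\kappa)\ge C_0n\kappa^2$, then some $\kappa$-admissible prior satisfies, for all $\tau,\tau'$,*

$$
\mathrm{TV}(\bar P_\tau,\bar P_{\tau'})\le C_0\,\frac{|\tau-\tau'|\,n\kappa^4}{p}.
$$

*(2) For each $\varepsilon>0$ there is $C_\varepsilon$ with the following property. If $C_\varepsilon\kappa\le1$, $n\ge C_\varepsilon$ and $p:=p(C_\varepsilon\kappa)\ge n^{1+\varepsilon}$, then some $\kappa$-admissible prior with $\|Y\|\le1$ satisfies, for all $\tau,\tau'$,*

$$
\mathrm{TV}(\bar P_\tau,\bar P_{\tau'})\le C_\varepsilon\bigg(\frac1n+\sqrt{\frac{|\tau-\tau'|\,n\kappa^4}{p}}\bigg).
$$

*Proof.* See Section C.3. □

## 6 Discussion

The width gives the Euclidean testing rate on a cube. On other spaces it can give a boundary far below the distance between nearest neighbours (Appendix B).

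The results have the following limits.

- The lower bounds are for the hardest response space. A particular kernel, or a scalar response, may allow better rates.
- For bounded responses outside the ranges in Theorem 5.3, we do not prove that the upper bounds are sharp on every space.
- The optimal choice of $p$ for localization uses $\kappa$.
- The procedure uses $\mu$. Proposition 4 shows that such knowledge cannot be dropped in general.

## References

[1] L. Nie and D. Nicolae. Detection and localization of changes in conditional distributions. *NeurIPS*, 2022.

[2] J. Park and K. Muandet. A measure-theoretic approach to kernel conditional mean embeddings. *NeurIPS*, 2020.

[3] N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret. Optimal change-point detection and localization. arXiv:2010.11470.

[4] O. H. Madrid Padilla, Y. Yu, D. Wang and A. Rinaldo. Optimal nonparametric multivariate change point detection and localization. arXiv:1910.13289.

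[5] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.

[6] P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. arXiv:2211.01126.

[7] J. Yan, Z. Li and X. Zhang. Distance and kernel-based measures for global and local two-sample conditional distribution testing. arXiv:2210.08149.

[8] S. Lee, S. Cha and I. Kim. General frameworks for conditional two-sample testing. arXiv:2410.16636.

[9] F. Ferraty and P. Vieu. *Nonparametric Functional Data Analysis*. Springer, 2006.

[10] A. Mas. Representation of small ball probabilities in Hilbert space and lower bound in regression for functional data. arXiv:0901.0264.

[11] A. Meister. Optimal classification and nonparametric regression for functional data. arXiv:1603.09130.

[12] B. Adcock, M. Griebel and G. Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.

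[13] B. Adcock, G. Maier and R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.

[14] Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.

[15] D. Donoho, R. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 1990.

[16] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.

[17] M. Neykov. Signal detection with quadratically convex orthosymmetric constraints. Preprint, 2023.

[18] J. Sun, S. Boyd, L. Xiao and P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review*, 2006.

[19] S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.*, 2010.

[20] L. Devroye, M. Lerasle, G. Lugosi and R. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.

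[21] E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*, 2020.

[22] Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*, 2020.

[23] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci.*, 1953.

## A More Related Work

This section records the origins of the tools used below.

Widths govern estimation and testing over ellipsoids and quadratically convex orthosymmetric sets in Gaussian sequence models [15, 16, 17]. Lemmas C.1 and C.2 adapt that line of reasoning. The lower bounds in those works do not transfer to our setting, because their noise has the same variance in every coordinate, whereas Assumption 3 bounds the total variance.

The program (1) is a relative of maximum variance unfolding [18]. The statistic $T$ is a split-sample version of the two-sample statistic in [19]. Rare, large responses are a standard device for lower bounds under a variance constraint [20]. Comparing noisy pairwise measurements with a random graph of exact ones is the information percolation method [21, 22].

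The new ingredient is the noise built from Lemma C.3, which makes that comparison possible on an arbitrary covariate space.

## B Additional Theoretical Results

This section computes the width in three cases and then examines the role of the reference measure. Constants here may also depend on $a$, $b$ and $q$.

**Proposition 3.**

*(1) Let $\mu$ be uniform on $[0,1]^q$ and $d(x,x')=\|x-x'\|^b$, with $0<b\le1$. Then $w(p)\asymp p^{-2b/q}$.*

*(2) Let $\mu$ be uniform on a finite, connected, vertex- and edge-transitive graph, and let $d$ be $\ell$ times the graph distance. Let $0=\gamma_1<\gamma_2\le\cdots$ be the eigenvalues of the normalized Laplacian. For $2p\le|\mathcal X|$,*

$$
\frac12\min\Big\{1,\frac{\ell^2}{2\gamma_{2p}}\Big\}\le w(p)\le\min\Big\{1,\frac{\ell^2}{2\gamma_{p+1}}\Big\}.
$$

*(3) Let $\mu$ be the law of $\sum_jj^{-a/2}\epsilon_je_j\in\ell^2$, where $a>1$ and the $\epsilon_j$ are independent fair signs. Let $\mathcal X$ be its support, with the $\ell^2$ distance. Then $w(p)\asymp(\log(p+1))^{-a}$.*

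*Proof.* See Section C.4. □

**Remark B.1.** Case (1) recovers $\kappa_n^*\asymp n^{-2b/(4b+q)}$. Case (2) covers binary strings and labelled networks under Hamming distance, and rankings under transposition distance.

In case (3), $\kappa_n^*\asymp(\log n)^{-a/2}$, also for bounded responses. Once $\kappa$ exceeds a sufficiently large multiple of this boundary, the localization error is already $O(\kappa^{-2})$. Yet, by (12) below, all observed covariates are with high probability at mutual distance at least $c(\log n)^{-(a-1)/2}$. So changes can be located at the parametric rate even when they are much smaller than the Lipschitz bound on the bias of a nearest-neighbour prediction.

**Proposition 4.** *For $a>1$ and $n\ge2$, there are a separable metric space and a finite family of laws on it such that:*

*(1) each law, taken as reference measure, has $\psi_n\le C(\log n)^{-a}$;*

*(2) if $F_X$ is known only to belong to the family, no test has both errors at most $1/4$ against $\Delta\ge c(\log n)^{-(a-1)}$, even for bounded real responses satisfying Assumption 2.*

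*Proof.* See Section C.5. □

## C Technical Proofs

**Notations.** For probability laws, write

$$
H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad \mathrm{Tri}(P,Q)=\int\frac{(dP-dQ)^2}{dP+dQ}.
$$

We use $\mathrm{TV}\le H$, the inequalities $H^2\le\mathrm{Tri}\le2H^2$, and the subadditivity of $H^2$ over products. The order $\preceq$ is the positive semidefinite order. Unnumbered constants may change from line to line.

### C.1 Proof of Theorems 5.1–5.3

*Proof.* **Upper bounds.** For detection, use Proposition 1 with the $p$ that attains $\psi_n$. Both of its conditions hold when $\Delta\ge C\psi_n$.

For localization, take $p=p(\kappa/\sqrt{32\Lambda})$. If $n\kappa^2\ge C\sqrt p$, Proposition 1 and the trivial bound $r_n^*\le n$ give the result. Otherwise $p/(n\kappa^4)\ge n/C^2$, and the trivial bound suffices.

**Detection lower bound.** Let $\kappa^2=c_1\psi_n$, with $c_1$ small, and let $p=p(C_0\kappa)$. Since $\psi_n\le2$, we have $C_0\kappa\le1$. By the definition of $\psi_n$,

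$$
\psi_n\le C_0^2\kappa^2+\frac{\sqrt p}{n},\qquad\text{so}\qquad \sqrt p\ge\frac{n\psi_n}{2}=\frac{n\kappa^2}{2c_1}.
\tag{3}
$$

As $p\ge\sqrt p$, Proposition 2(1) applies and gives $\mathrm{TV}(\bar P_{n_0},\bar P_n)\le4C_0c_1^2\le1/4$. The two worst-case errors of any test then sum to at least $3/4>2\alpha$.

**Localization lower bound.** Suppose $\tau,\tau'\in[n_0,n_1]$ and $\mathrm{TV}(\bar P_\tau,\bar P_{\tau'})\le1/4$. For $r<|\tau-\tau'|/2$, the events $\{|\hat\tau-\tau|\le r\}$ and $\{|\hat\tau-\tau'|\le r\}$ are disjoint. They cannot both have probability at least $3/4$ under their respective laws. Hence $r_n^*(\kappa)\ge|\tau-\tau'|/2$.

First let $Y=\pm e_1$ be independent of $X$, with mean $\kappa e_1$ before the change and $-\kappa e_1$ after it. Then $H^2(\bar P_\tau,\bar P_{\tau'})\le2\kappa^2|\tau-\tau'|$, which gives

$$
r_n^*(\kappa)\ge c\min\{n,\kappa^{-2}\}.
$$

Now let $p=p(C_0\kappa)$. If $p<C_0n\kappa^2$, this bound already proves the claim. Otherwise apply Proposition 2(1) with

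$$
|\tau-\tau'|=\Big\lfloor\min\Big\{n_1-n_0,\ \frac{p}{4C_0n\kappa^4}\Big\}\Big\rfloor\ge1 .
$$

**Bounded responses.** Use Proposition 2(2) in place of 2(1). For detection, (3) gives $p\ge n^{1+2\varepsilon}/4\ge n^{1+\varepsilon}$ for large $n$, so the proposition applies. For localization, take $|\tau-\tau'|=\lfloor\min\{n_1-n_0,\ cp/(n\kappa^4)\}\rfloor$, which is at least one for large $n$. In both cases the total variation is at most $1/4$ when the constants are small enough and $n$ is large. The example giving $\kappa^{-2}$ is already bounded. □

### C.2 Proof of Proposition 1

*Proof.* By Assumptions 1 and 3, for every $u\in\mathcal H^N$,

$$
\mathbb E\langle u,Z_t\rangle^2\le\mathbb E\Big\|\sum_a\varphi_a(x_t)u_a\Big\|^2\le\Lambda\|u\|^2,
\qquad
\mathbb E\|Z_t\|^2\le2\Lambda p .
\tag{4}
$$

Under the null, conditioning on $\hat\theta$ gives

$$
\mathbb ET^2\le\frac{2\Lambda}{n'}\,\mathbb E\|\hat\theta\|^2\le\frac{8\Lambda^2p}{(n')^2}.
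$$

Markov's inequality proves (1).

Under the alternative, let $\theta_0,\theta_1$ be the means of $Z_t$ before and after the change. Put $\theta=\theta_1-\theta_0$ and $\delta=f_1-f_0$. The entries of $\theta$ are the coefficients of $\Pi(\delta\,dF_X/d\mu)$. Since $\delta/2\in\mathcal F$, (2) gives

$$
\|\theta\|\,\|\delta\|_{L^2(\mu)}\ge\int\langle\delta,\Pi\delta\rangle\,dF_X
\ge\Delta-\sqrt{8\Lambda w(p)\Delta}\ge\frac\Delta2 .
$$

Also $\|\delta\|^2_{L^2(\mu)}\le\Lambda\Delta$. Therefore

$$
\|\theta\|^2\ge\Delta/(4\Lambda).
\tag{5}
$$

The four averages are independent, and $n'\ge cn$. By (4) and Markov's inequality, with probability at least $1-\alpha/2$ we have

$$
\|\hat\theta\|^2\le C\big(\|\theta\|^2+p/n\big)
\tag{6}
$$

and

$$
\max\big\{|\langle\hat\theta-\theta,\theta\rangle|,\ |\langle\hat\theta,\bar Z_2-\theta_0\rangle|,\ |\langle\hat\theta,\bar Z_3-\theta_1\rangle|\big\}
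\le C\Big(\frac{\|\theta\|}{\sqrt n}+\frac{\sqrt p}{n}\Big)\overset{(a)}{\le}\frac{\|\theta\|^2}{16}.
$$

Here (a) follows from (5) when $n\Delta/\sqrt p$ is large enough. On this event $T\ge13\|\theta\|^2/16$, which exceeds the threshold.

Condition on the four averages, within this event. The scores $S_t$, $n_0<t\le n_1$, are then independent, with variances at most $\Lambda\|\hat\theta\|^2$. Their means are at most $-\|\theta\|^2/4$ before the change and at least $\|\theta\|^2/4$ after it.

If $\hat\tau>\tau^*+r$, then $\sum_{i=1}^jS_{\tau^*+i}\le0$ for some $j>r$. Kolmogorov's maximal inequality on each range $2^lr<j\le2^{l+1}r$ bounds the probability of this by

$$
\sum_{l\ge0}\frac{2^{l+1}r\Lambda\|\hat\theta\|^2}{(2^lr\|\theta\|^2/4)^2}
=\frac{64\Lambda\|\hat\theta\|^2}{r\|\theta\|^4}.
$$

The event $\hat\tau<\tau^*-r$ is treated in the same way. By (5) and (6), the choice $r=C(\Delta^{-1}+p/(n\Delta^2))$ makes the two probabilities sum to at most $\alpha/2$. □

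**Lemma C.1.** *For each $p$, there is an orthogonal projection $\Pi$ on $L^2(\mu)$, of rank at most $2p$, that satisfies (2).*

*Proof.* Let $T_f$ be the operator on $L^2(\mu)$ with kernel $\langle f(x),f(x')\rangle$. Its nonzero eigenvalues are the nonzero $\lambda_j(f)$. The set $\{T_f:f\in\mathcal F\}$ is convex, because $\sqrt t\,f\oplus\sqrt{1-t}\,f'\in\mathcal F$ whenever $f,f'\in\mathcal F$ and $0\le t\le1$.

The set $\mathcal A=\{A:0\preceq A\preceq I,\ \operatorname{tr}A\le p\}$ is convex and weakly compact in the Hilbert–Schmidt space. The minimax theorem [23] allows minimum and supremum to be exchanged for a function on two convex sets that is affine in each variable, provided the minimizing set is compact and the function is continuous on it. Thus

$$
\min_{A\in\mathcal A}\sup_{f\in\mathcal F}\operatorname{tr}\big((I-A)T_f\big)
=\sup_{f\in\mathcal F}\min_{A\in\mathcal A}\operatorname{tr}\big((I-A)T_f\big)=w(p).
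$$

Take a minimizer $A$, and let $\Pi$ project onto its eigenvectors with eigenvalue above $1/2$. Then $\operatorname{rank}\Pi\le2p$ and $I-\Pi\preceq2(I-A)$. Since $\|f-\Pi f\|^2_{L^2(\mu)}=\operatorname{tr}((I-\Pi)T_f)$, this proves (2). □

### C.3 Proof of Proposition 2

*Proof.* The two parts share one construction. Set $k_0=1$ in part (1) and $k_0=\lceil2/\varepsilon\rceil$ in part (2). Put

$$
m=25+14k_0,\qquad \sigma=(2m+1)\kappa .
$$

Constants in this proof depend only on $k_0$. Taking $C_0$ or $C_\varepsilon$ large ensures that $\sigma\le1$ and $p\le p(\sigma)$.

**Step 1: the signal.** Lemma C.2 gives $G\in\mathcal F$, with finite-dimensional range, such that

$$
\int\|G\|^2d\mu=\sigma^2,\qquad\int G\otimes G\,d\mu\preceq\frac{\sigma^2}{p}I .
$$

Define

$$
\beta=\max\{\|G\|,\sigma/2\},\qquad v=G/\beta,\qquad \omega=\int\beta^2d\mu,\qquad d\nu=\beta^2d\mu/\omega .
$$

Then $\beta\le1$, $\|v\|\le1$, $\sigma^2\le\omega\le5\sigma^2/4$ and $\mu\le5\nu$. Moreover $\int v\otimes v\,d\nu\preceq I/p$. So the kernel $K(x,z)=\langle v(x),v(z)\rangle$ satisfies

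$$
\int K(x,z)^2\,\nu(dz)\le\frac1p\qquad\text{for every }x.
\tag{7}
$$

Let $g=\beta\,v^{\otimes m}$. Writing primes for values at a second point, we have $|\beta-\beta'|\le\|G-G'\|$ and $\beta'\|v-v'\|\le2\|G-G'\|$. Hence

$$
\|g-g'\|\le|\beta-\beta'|+m\beta'\|v-v'\|\le(2m+1)\|G-G'\|,
$$

so $g/(2m+1)\in\mathcal F$. Since $\|g\|=\|G\|$ wherever $\|G\|\ge\sigma/2$, we also have $\int\|g\|^2d\mu\ge3\sigma^2/4$.

**Step 2: the noise.** Let $L=\max\{1,\lceil\log_2p\rceil\}$. A pair $(x,z)$ has *level* $l\in\{1,\dots,L-1\}$ if $2^{-l}<|K(x,z)|\le2^{1-l}$. All remaining pairs have level $L$. By (7), and because $4^L\ge p$,

$$
\nu\{z:(x,z)\text{ has level at most }l\}\le4^l/p\qquad\text{for all }x\text{ and }l\le L.
\tag{8}
$$

Set

$$
\eta_l=4^{-k_0l},\qquad M_l=2^{10+10l}\eta_l^{-3},\qquad D_l=4^{l+1}M_l/\eta_l,\qquad h_l=(2^lM_lD_l)^{-1}.
$$

Then $h_l^{-1}=2^{22+(m-2)l}$. A pair of level $l$ has $|K|\le2^{1-l}$, and therefore

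$$
|K|^m/h_l\le CK^2 .
\tag{9}
$$

For each $l$, choose a finite indexed family $\mathcal B_l$ of sets, called blocks, with three properties:

- each block has $\nu$-measure at most $M_l/p$;
- each point lies in at most $M_l$ blocks;
- the pairs of level $l$ that share no block have $\nu^{\otimes2}$-measure at most $\eta_l/p$.

For $l<L$, this is Lemma C.3 with $\vartheta=2^{-l}$ and $\eta=\eta_l$. For $l=L$, take the single block $\mathcal X$.

For every $l$, every $B\in\mathcal B_l$ and every unordered pair $\{u,u'\}$ of distinct *colours* in $\{1,\dots,D_l\}$, introduce a copy of $\mathbb R^3$. All these copies are mutually orthogonal.

Given $x$, generate a vector $\xi$ in their direct sum as follows. For each $l$ and each $B\in\mathcal B_l$ containing $x$, draw a uniform colour $u$. In each of the $D_l-1$ copies indexed by $(l,B,\{u,u'\})$, place $\sqrt{h_l}$ times a uniform unit vector. All draws are independent, and all other components are zero.

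Given $x$, the vector $\xi$ has mean zero. Its norm is a function of $x$ alone, and $\|\xi\|^2\le\sum_lh_lM_lD_l\le1$.

**Step 3: the responses and the prior.** Let $\chi_t=1$ for $t\le\tau$ and $\chi_t=-1$ for $t>\tau$. Let $E\subset\ell^2$ be the finite-dimensional direct sum of the tensor space in Step 1 and the noise space in Step 2. The prior draws a single Haar-distributed orthogonal map $U$ of $E$.

Independently for each $t$, generate $\xi_t$ given $x_t$, and put

$$
\tilde y_t=s_t\,v(x_t)^{\otimes m}\oplus\xi_t .
$$

The sign $s_t$ and the response are defined as follows, using draws that are independent of $\xi_t$ given $x_t$.

- *Part (1).* Set $s_t=\chi_t$. Declare $t$ *active* with probability $\beta(x_t)^2$. If it is active, set $y_t=U\tilde y_t/((2m+1)\beta(x_t))$. Otherwise set $y_t=0$.
- *Part (2).* Every $t$ is active. Draw $s_t\in\{\pm1\}$ with mean $\chi_t\beta(x_t)$, and set $y_t=U\tilde y_t/(2m+1)$.

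For fixed $U$, the observations are independent, and their conditional law depends on $t$ only through $\chi_t$. In both parts,

$$
\mathbb E[y_t\mid x_t]=\frac{\chi_t\,Ug(x_t)}{2m+1},\qquad \mathbb E[\|y_t\|^2\mid x_t]\le1,\qquad\Delta\ge3\kappa^2 .
$$

So the prior is $\kappa$-admissible, and in part (2) we have $\|y_t\|\le1$.

For any measurable set $B$, the expected number of active observations with covariate in $B$ is at most $p\,\nu(B)$. This follows from $n\omega\le p$ in part (1), and from $5n\le p$ in part (2).

**Step 4: reduction to a random graph.** Two tuples in $E$ with the same Gram matrix differ by an orthogonal map. After averaging over $U$, the data can therefore be simulated from the covariates, the activity indicators and the Gram matrix of the active $\tilde y_t$. The diagonal of this matrix is a function of the covariates. Writing $K_{ij}=K(x_i,x_j)$, its other entries are

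$$
s_is_jK_{ij}^m+\langle\xi_i,\xi_j\rangle .
$$

To an active pair $\{i,j\}$ of level $l$, assign the first block $B\in\mathcal B_l$ containing both covariates, if there is one. Call the pair *protected* if this block exists and each of $i,j$ has a colour in $B$ that no other active observation in $B$ has.

For a protected pair, the copy of $\mathbb R^3$ indexed by $B$ and these two colours is used by $i$ and $j$ only. Call it the reserved copy of the pair. It contributes $h_lV_{ij}$ to entry $(i,j)$, where $V_{ij}$ is the inner product of two independent uniform unit vectors in $\mathbb R^3$. Thus $V_{ij}$ is uniform on $[-1,1]$. The directions of these two vectors affect no other entry.

Conditionally on the covariates, activities, colours, signs and all vectors outside reserved copies, the $V_{ij}$ are independent. A protected entry therefore depends on the signs only through the channel

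$$
s_is_j\longmapsto s_is_jK_{ij}^m+h_lV_{ij}.
$$

The two output laws of this channel are at total variation distance

$$
e_{ij}=\min\{1,|K_{ij}|^m/h_l\}\le CK_{ij}^2,
$$

by (9). They can be written as $(1-e_{ij})Q+e_{ij}Q_\pm$, where $Q$ does not depend on the sign.

Give each active pair a coin with success probability $e_{ij}$, independently of everything else given the covariates. Join two active observations by an *edge* if their pair is unprotected or its coin succeeds.

Let $\mathcal S$ consist of the covariates, activities, colours, coins and vectors outside reserved copies. Its law does not depend on $\tau$, and it determines the graph. We have shown that the data can be simulated, by a rule that does not involve $\tau$, from

$$
\mathcal S\quad\text{and}\quad\{s_is_j:\{i,j\}\text{ is an edge}\}.
\tag{10}
$$

It suffices to bound the total variation distance between the laws of (10) under $\tau$ and $\tau'$.

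**Step 5: short paths are rare.** Fix distinct indices $i_0,\dots,i_k$, with $1\le k\le k_0$. Condition on their being active with covariates $z_0,\dots,z_k$. Let $\pi_k(z_0,\dots,z_k)$ be the conditional probability that all $k$ consecutive pairs are edges. We claim that

$$
\int\pi_k\,d\nu^{\otimes(k+1)}\le Cp^{-k}.
\tag{11}
$$

Consider one of these pairs, of level $l$, that has an assigned block. For either endpoint, the expected number of other active observations in that block is at most $k_0+M_l\le2M_l$. A repeated colour at either endpoint thus has probability at most $4M_l/D_l=4^{-l}\eta_l$. The probability that a pair has level $l$ and is unprotected is consequently at most

$$
u_l(z,z')=\mathbf 1\{\text{level }l\}\big(\mathbf 1\{\text{no common block in }\mathcal B_l\}+4^{-l}\eta_l\big).
$$

By (8) and the choice of $\mathcal B_l$, we have $\int u_l\,d\nu^{\otimes2}\le2\eta_l/p$.

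If all pairs on the path are protected, all $k$ coins must succeed. By (7), this case contributes at most $(C/p)^k$ to (11).

Otherwise, let $l$ be the largest level of an unprotected pair on the path, and choose a position where it occurs. Every other pair has level at most $l$ or has a successful coin. Since the coins are independent of the colours, the probability is at most $u_l$ at the chosen position, multiplied by

$$
\mathbf 1\{\text{level at most }l\}+CK^2
$$

at each other position. By (7) and (8), this factor has integral at most $C4^l/p$ in either variable, uniformly in the other. Integrate from the two ends of the path towards the chosen pair. Summing over positions and levels, this case contributes at most

$$
k\sum_{l\ge1}\frac{2\eta_l}{p}\Big(\frac{C4^l}{p}\Big)^{k-1}\le Cp^{-k}\sum_{l\ge1}4^{-l}.
$$

This proves (11).

**Step 6: conclusion of part (1).** Let $W$ be the set of times at which $\chi_t$ differs between $\tau$ and $\tau'$, so that $|W|=|\tau-\tau'|$. The products in (10) are the same under both change points unless an edge joins $W$ to its complement.

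The probability that an observation is active with covariate in $dz$ is $\omega\,\nu(dz)$. By (11) with $k=1$,

$$
\mathrm{TV}(\bar P_\tau,\bar P_{\tau'})\le C\,|W|\,n\,\omega^2/p\le C\,|W|\,n\,\kappa^4/p .
$$

**Step 7: conclusion of part (2).** Condition on $\mathcal S$, and write $\beta_i=\beta(x_i)$. The signs are independent, and (10) reveals them up to one common flip in each connected component $\mathcal C$. This is equivalent to observing the signs on $\mathcal C$ multiplied by an independent fair sign.

Under $\tau$, let $A_+$ and $B_+$ be the laws of the signs on $\mathcal C\cap W$ and $\mathcal C\setminus W$. Let $A_-$ and $B_-$ be the laws of their negatives. The observation on $\mathcal C$ has, under $\tau$ and $\tau'$ respectively, the laws

$$
P=\tfrac12(A_+\otimes B_++A_-\otimes B_-),\qquad P'=\tfrac12(A_-\otimes B_++A_+\otimes B_-).
$$

Their sum and difference factorize:

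$$
P\pm P'=\tfrac12(A_+\pm A_-)\otimes(B_+\pm B_-).
$$

Two signs with means $\pm\beta_i$ have $H^2\le2\beta_i^2$. It follows that

$$
H^2(P,P')\le\mathrm{Tri}(P,P')=\tfrac12\mathrm{Tri}(A_+,A_-)\,\mathrm{Tri}(B_+,B_-)
\le8\sum_{i\in\mathcal C\cap W}\ \sum_{j\in\mathcal C\setminus W}\beta_i^2\beta_j^2 .
$$

The components are conditionally independent, so these bounds add.

By (11) and $\mu\le5\nu$, the probability that the graph contains a path with $k_0$ edges is at most

$$
Cn^{k_0+1}p^{-k_0}\le Cn^{1-\varepsilon k_0}\le C/n .
$$

Outside this event, any two connected observations are joined by a path with fewer than $k_0$ edges. Use $\beta^2d\mu=\omega\,d\nu$ at the endpoints of such a path and $\mu\le5\nu$ at its interior points. Then (11) gives

$$
\mathbb E\sum_{i\in W,\,j\notin W}\beta_i^2\beta_j^2\,\mathbf 1\{i,j\text{ are joined by such a path}\}
\le|W|\,n\,\omega^2\sum_{1\le k<k_0}\frac{C(5n)^{k-1}}{p^{k}}
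\le\frac{C|W|\,n\kappa^4}{p}.
$$

Apply $\mathrm{TV}\le H$ conditionally on $\mathcal S$, and then Jensen's inequality. This proves part (2). □

**Lemma C.2.** *Let $0<\sigma\le1$, and let $p$ be an integer with $1\le p\le p(\sigma)$. There is $G\in\mathcal F$, with finite-dimensional range, such that $\int\|G\|^2d\mu=\sigma^2$ and $\int G\otimes G\,d\mu\preceq(\sigma^2/p)I$.*

*Proof.* For $p=1$, take a constant map. For $p\ge2$, we have $w(p-1)>\sigma^2$. So some $f\in\mathcal F$ has eigenvalues with $\sum_{j\ge p}\lambda_j>\sigma^2$. Let $e_j$ be the corresponding eigenvectors.

There are finitely many numbers $0<\lambda_j'\le\min\{\lambda_j,\sigma^2/p\}$ with sum $\sigma^2$. If $\lambda_p\ge\sigma^2/p$, use the first $p$ indices. Otherwise use enough indices $j\ge p$. Now put

$$
G=\sum_j\sqrt{\lambda_j'/\lambda_j}\;\langle f,e_j\rangle\,e_j .
$$

This is a linear contraction applied to $f$, so $G\in\mathcal F$. The nonzero eigenvalues of $\int G\otimes G\,d\mu$ are the $\lambda_j'$. □

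**Lemma C.3** (Covering the correlated pairs)**.** *Let $K(x,z)=\langle v(x),v(z)\rangle$, with $\|v\|\le1$, satisfy (7). Let $\vartheta,\eta\in(0,1]$ and $M=2^{10}\vartheta^{-10}\eta^{-3}$. There is a finite indexed family of measurable sets, each of $\nu$-measure at most $M/p$, such that every point lies in at most $M$ of them and*

$$
\nu^{\otimes2}\{(x,z):|K(x,z)|>\vartheta\text{ and no set contains both }x\text{ and }z\}\le\eta/p .
$$

*Proof.* Define

$$
N(x)=\{z:|K(x,z)|>\vartheta\},\qquad N'(x)=\{z:|K(x,z)|\ge\vartheta^2/2\}.
$$

Then $N(x)\subset N'(x)$. By (7), these sets have measure at most $1/(\vartheta^2p)$ and $4/(\vartheta^4p)$, respectively.

We first show that most correlated pairs have many common neighbours. Put $\gamma=\vartheta^2\eta/8$, fix $x$, and let

$$
S=\{z\in N(x):\nu(N'(x)\cap N'(z))<\gamma/p\}.
$$

With $\epsilon(z)=\operatorname{sign}K(x,z)$,

$$
\iint_{S\times S}|K|\,d\nu\,d\nu\ \ge\ \Big\|\int_S\epsilon\,v\,d\nu\Big\|^2\ \ge\ \Big\langle v(x),\int_S\epsilon\,v\,d\nu\Big\rangle^2\ \ge\ \vartheta^2\nu(S)^2 .
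$$

Since $|K|\le1$, the pairs in $S\times S$ with $|K|\ge\vartheta^2/2$ have measure at least $\vartheta^2\nu(S)^2/2$. By the definition of $S$, and because $S\subset N'(x)$, they have measure at most $\nu(S)\gamma/p$. Therefore $\nu(S)\le\eta/(4p)$.

Now draw $J=\lceil32p\,\vartheta^{-4}\eta^{-2}\rceil$ independent points $z_1,\dots,z_J$ from $\nu$. Let $O$ be the set of points lying in more than $M$ of the sets $N'(z_i)$. The family $\{N'(z_i)\setminus O\}_{i\le J}$ satisfies the bounds on measure and overlap.

For $z\in N(x)\setminus S$, the probability that no $z_i$ lies in $N'(x)\cap N'(z)$ is at most

$$
e^{-J\gamma/p}\le\frac{p}{J\gamma}\le\frac{\vartheta^2\eta}{4}.
$$

By Markov's inequality, any fixed point lies in $O$ with probability at most $4J/(\vartheta^4pM)\le\vartheta^2\eta/4$. The expected measure of the uncovered correlated pairs is thus at most

$$
\frac{\eta}{4p}+\frac1{\vartheta^2p}\cdot\frac{3\vartheta^2\eta}{4}=\frac\eta p .
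$$

Some realization of $z_1,\dots,z_J$ satisfies this bound. □

### C.4 Proof of Proposition 3

*Proof.* (1) Divide $[0,1]^q$ into at most $p$ cubes of side $O(p^{-1/q})$. The span of the values of $f$ at their centres gives the upper bound.

For the lower bound, use at least $2p$ equal cubes of side comparable to $p^{-1/q}$. On cube $Q$, set $f(x)=\frac12\operatorname{dist}(x,\partial Q)^b\,e_Q$, where the $e_Q$ are orthonormal. Then $f\in\mathcal F$. Its nonzero eigenvalues are equal, there are at least $2p$ of them, and their sum is of order $p^{-2b/q}$.

(2) Expand $f$ in orthonormal Laplacian eigenfunctions $\phi_j$, with vector coefficients $\hat f_j$. The mean squared increment of $f$ over edges is $2\sum_j\gamma_j\|\hat f_j\|^2\le\ell^2$. Taking $V$ to be the span of $\hat f_1,\dots,\hat f_p$ gives the upper bound.

For the lower bound, let $J\ge2p$ be the number of eigenvalues not exceeding $\gamma_{2p}$, and take $f=\sigma J^{-1/2}(\phi_1,\dots,\phi_J)$. By transitivity, $\|f\|\equiv\sigma$, and all edges have the same squared increment, which is at most $2\sigma^2\gamma_{2p}$. So $f\in\mathcal F$ for $\sigma^2=\min\{1,\ell^2/(2\gamma_{2p})\}$, and

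$$
\sum_{j>p}\lambda_j(f)=\sigma^2(J-p)/J\ge\sigma^2/2 .
$$

(3) We use a weighted truncation, in the manner of the Hermite truncations in [12, 14]. Expand $f\in\mathcal F$ in Walsh functions, indexed by finite sets $S$. Flipping $\epsilon_j$ moves the covariate by $2j^{-a/2}$, so $\sum_{S\ni j}\|\hat f_S\|^2\le j^{-a}$.

For an integer $J\ge1$, put $t_j=2\max\{0,\log(j/J)\}$. The number of sets with $\sum_{j\in S}t_j\le J$ is at most $e^J\prod_j(1+e^{-t_j})\le e^{3J}$. The remaining sets carry squared norm at most $J^{-1}\sum_jt_jj^{-a}\le CJ^{-a}$. Hence $w(\lceil e^{3J}\rceil)\le CJ^{-a}$.

Conversely, index orthonormal vectors by $\{\pm1\}^J$. The map $f=J^{-a/2}e_{(\epsilon_1,\dots,\epsilon_J)}$ belongs to $\mathcal F$ and shows that $w(2^{J-1})\ge J^{-a}/2$. □

### C.5 Proof of Proposition 4

*Proof.* Start with the compact space $(\mathcal X,d,\mu)$ of Proposition 3(3). Put $J=\lceil32\log n\rceil$ and $r=J^{(1-a)/2}/2$. By Hoeffding's inequality, two independent covariates differ in fewer than $J/4$ of their first $J$ signs with probability at most $n^{-4}$. Otherwise their squared distance is at least $J^{1-a}$. Thus

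$$
\mathbb P\Big(\min_{i\ne j}d(x_i,x_j)\ge2r\Big)\ge1-n^{-2}.
\tag{12}
$$

Let $\mathcal N$ be a finite $r/2$-net of $\mathcal X$. Equip $\mathcal X\times\mathbb R^{\mathcal N}$ with the maximum of $d$ and the sup-norm distance. For $\zeta\in\{\pm1\}^{\mathcal N}$, define

$$
\iota_\zeta(x)=\big(\zeta_z\,(r-d(x,z))_+\big)_{z\in\mathcal N}.
$$

Let $\mu_\zeta$ be the law of $(X,S\iota_\zeta(X))$, where $X\sim\mu$ and $S$ is an independent fair sign.

Since $\iota_\zeta$ is 1-Lipschitz, each value of $S$ gives an isometric copy of $(\mathcal X,d,\mu)$. Adding the best $p$-dimensional subspaces for the two copies shows that the width of $\mu_\zeta$ at $2p$ is at most $w(p)$. Taking $p=n$ proves (1).

The two copies are at distance at least $r/2$, as one sees from the coordinate of a net point within $r/2$ of $x$. So $Sr/4$ is a 1-Lipschitz function on the support of $\mu_\zeta$. It extends to a 1-Lipschitz real function $f$ on the whole space, with $|f|\le r/4$. Let the response equal $f$ before the change and $-f$ after it. Then $\Delta=r^2/4$.

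Draw $\zeta$ uniformly. On the event in (12), the vectors $\iota_\zeta(x_t)$ have disjoint supports. The observed vectors $S_t\iota_\zeta(x_t)$ are then independent of $(S_t)$, conditionally on $(x_t)$. Given the observed covariates, the responses are therefore independent fair signs times $r/4$, whether or not a change occurs. The null and alternative mixtures are within total variation $n^{-2}\le1/4$, which proves (2). □
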